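\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\LL}{\mathbb L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\Av}{\operatorname{Av}}

\title{Strict convexity of the rate function\\ for directed polymers in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the nearest-neighbour directed polymer on $\Z^d$ at a finite inverse temperature $\beta>0$, in an i.i.d.\ environment with $\E e^{\beta|\eta|}<\infty$. For every $d\ge1$ we prove that the quenched rate function of the endpoint is strictly convex in the interior of its domain, and that the free energy is a continuously differentiable function of a force applied to the endpoint. In particular the rate function vanishes only at the origin, and the endpoint satisfies a law of large numbers, in strong as well as in weak disorder.
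\end{abstract}

\section{Introduction}

Let $S=(S_n)_{n\ge0}$ be the simple random walk on $\Z^d$ issued from the origin, with law $\mathbf P$ and expectation $\mathbf E$. Let $\eta=(\eta(n,x))_{n\in\Z,\,x\in\Z^d}$ be i.i.d.\ real random variables, with law $\PP$ and expectation $\E$. We fix $\beta>0$ and make the single assumption
\begin{equation}\label{hyp}
\E e^{\beta|\eta(0,0)|}<\infty .
\end{equation}
The polymer measure $\mathbf P_n$ is given by
\[
\frac{d\mathbf P_n}{d\mathbf P}=\frac{e^{\beta H_n(S)}}{Z_n},\qquad
H_n(S)=\sum_{j=1}^n\eta(j,S_j),\qquad Z_n=\mathbf E e^{\beta H_n(S)} .
\]
We write $p(\beta)=\lim\frac1n\E\ln Z_n$ and $\lambda(\beta)=\ln\E e^{\beta\eta(0,0)}$. The norm $|\cdot|$ is always the $l^1$-norm, $B_d$ is its closed unit ball in $\R^d$, and $\mathring B_d$ is the open ball. See \cite{Comets} for background on the model.

Our starting point consists of two results that Watbled \cite[Theorems 1.2--1.4]{W} proved under \eqref{hyp}, building on \cite{LW} and on the gaussian case treated by Carmona and Hu \cite{CH}. The first is a concentration inequality. There is a constant $K$ such that, whenever $\mathbf P(S_n=x)>0$, the variable $Y_n=\mathbf E\mathbf 1_{\{S_n=x\}}e^{\beta H_n(S)}$ satisfies
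\begin{equation}\label{conc}
\E e^{\pm t(\ln Y_n-\E\ln Y_n)}\le e^{nKt^2},\qquad 0\le t\le1 .
\end{equation}
The second says that, $\PP$ a.s., the law of $S_n/n$ under $\mathbf P_n$ satisfies a large deviation principle at speed $n$. The rate function $I_\beta:B_d\to[0,\infty)$ is deterministic, convex and lower semicontinuous, and $I_\beta(0)=0$.

The function $I_\beta$ is obtained by subadditivity, which does not exclude that it vanishes on a neighbourhood of $0$. The large deviation principle therefore does not imply that $S_n/n$ is small. If $p(\beta)=\lambda(\beta)$, Jensen's inequality bounds $I_\beta$ from below by the rate function of the walk, so that $0$ is the only zero. For the log-gamma polymer in dimension $d=1$ there is an explicit formula \cite{Sep}. We know of no published result that excludes a flat piece of $I_\beta$, even at the origin, when $d\ge2$ and $p(\beta)<\lambda(\beta)$. At zero temperature the corresponding question is the strict convexity of limit shapes. It fails for some laws with atoms \cite{DL}, and a proof for planar first-passage percolation with exponential weights is given in the recent preprint \cite{OAI}. We answer the question at positive temperature in all dimensions.

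\begin{thm}\label{strict}
Let $d\ge1$ and $\beta>0$, and assume \eqref{hyp}. Then $I_\beta$ is strictly convex on $\mathring B_d$, and $I_\beta(x)>0$ for every $x\in B_d\setminus\{0\}$.
\end{thm}

For $\theta\in\R^d$, let $\mathbf P_n^\theta$ be the probability measure proportional to $e^{\theta\cdot S_n}\mathbf P_n$. By Varadhan's lemma, the free energy of this pulled polymer is a.s.
\begin{equation}\label{legendre}
p(\beta,\theta):=\lim_{n\to\infty}\frac1n\ln\mathbf E e^{\beta H_n(S)+\theta\cdot S_n}
=p(\beta)+\max_{x\in B_d}\big(\theta\cdot x-I_\beta(x)\big).
\end{equation}

\begin{thm}\label{lln}
Let $d\ge1$ and $\beta>0$, and assume \eqref{hyp}. Then $p(\beta,\cdot)$ is continuously differentiable on $\R^d$. Its gradient $v(\theta)$ belongs to $\mathring B_d$, and $v(0)=0$. For every $\theta\in\R^d$ and $\eps>0$,
\[
\limsup_{n\to\infty}\frac1n\ln\mathbf P_n^\theta\Big(\Big|\frac{S_n}n-v(\theta)\Big|\ge\eps\Big)<0\qquad\PP\text{ a.s.}
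\]
\end{thm}

The proof is by contradiction and gives no bound on the curvature of $I_\beta$. If the maximum in \eqref{legendre} is attained twice, the pulled polymer has two velocities at which it travels at no linear cost. We show that its log-partition function then deviates from its linear approximation by at least a power of $n$. On the other hand, by combining the two velocities the polymer can cheaply choose the best of many disjoint narrow tubes. When iterated, this choice makes the deviation smaller than any given power along a sequence of scales.

Several ideas come from earlier work. That disorder can destroy phase coexistence is the principle of Imry and Ma, made rigorous for spin systems in \cite{AW}. Parallel tubes are compared in the proofs of the KPZ scaling relation \cite{Ch,AD}. Cutting an optimal path and applying Carath\'eodory's theorem is Alexander's method \cite{Al}, and rearranging a bounded number of subarcs is Burago's \cite{Bu}. Local modifications along an optimal path go back to \cite{BK}. Coupling with a modified environment gives fluctuation lower bounds in \cite{BC}, of order $\sqrt{\ln n}$ for planar polymers. Lemma \ref{loc} is a form of path localization, a property established throughout strong disorder for the simple random walk in \cite{LSWZ}; we give a direct proof of the version needed here.

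Section 2 collects the properties of the pulled polymer that follow from \cite{W}. Section 3 proves the lower bound on the deviation, by an entropy argument over many scales. Section 4 contains the tube argument and completes the proofs of the two theorems.

\section{The pulled polymer}

We fix $\theta$ until the last paragraph of the paper. From now on $\mathbf P$ is the law of the nearest-neighbour walk whose step $e$ has probability proportional to $e^{\theta\cdot e}$, and all partition functions refer to this walk. We set
\[
Z_{s,t}(x,y)=\mathbf E\Big[e^{\beta\sum_{s<j\le t}\eta(j,S_j)}\mathbf 1_{\{S_t=y\}}\,\Big|\,S_s=x\Big],\quad
Z_t(y)=Z_{0,t}(0,y),\quad Z_t=\sum_yZ_t(y).
\]
Each point to point partition function has been multiplied by a deterministic factor, so \eqref{conc} still holds. It implies that
\begin{equation}\label{unif}
\max_x|\ln Z_n(x)-\E\ln Z_n(x)|=o(n)\quad\text{a.s. and in }L^1,
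\end{equation}
the maximum being over the possible values of $S_n$. By superadditivity, $p:=\lim\frac1n\E\ln Z_n$ satisfies $\E\ln Z_n\le np$. The rate function of the endpoint is now
\[
J(x)=I_\beta(x)-\theta\cdot x-\min_{y\in B_d}(I_\beta(y)-\theta\cdot y).
\]
The set $\cK=\{J=0\}$ is compact, convex and nonempty. Our aim is to prove that it is a single point. Constants $c,C$ depend only on $d,\beta,\theta$ and the law of $\eta$. We write $\eta_{\le t}$ for the environment up to time $t$.

Let $\LL=\{(t,x)\in\Z^{1+d}:t+x_1+\dots+x_d\text{ is even}\}$. A point $(t,x)\in\LL$ is \emph{reachable} if $|x|\le t$. For $a=(s,x)$ and $b=(t,y)$ in $\LL$ we put
\[
V(a,b)=\ln Z_{s,t}(x,y)-(t-s)p,\qquad V(b)=V(0,b),\qquad D(b)=-\E V(b)\ge0,
\]
with $V(a,b)=-\infty$ if $b-a$ is not reachable. The variable $V(a,b)$ depends only on the environment at times in $(s,t]$, and $V(a,b')\ge V(a,b)+V(b,b')$. For a reachable point $z=(t,x)$ we have
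\begin{equation}\label{crude}
\E e^{\pm V(z)}\le e^{Ct},
\end{equation}
where the bound with the minus sign follows by keeping a single path.

\begin{lem}\label{basic}
\textup{(a)} If $(n,x)$ is reachable and $n\ge1$, then $D(n,x)\ge nJ(x/n)$.

\textup{(b)} For $v\in\cK$ there are $x_n\in\Z^d$ with $x_n/n\to v$ and $D(n,x_n)=o(n)$.

\textup{(c)} $\cK\subset\mathring B_d$.
\end{lem}

\begin{proof}
For (a), apply the large deviation upper bound to $\{x/n\}$ along the multiples of $n$, and use \eqref{unif} and $D(mn,mx)\le mD(n,x)$. For (b), apply the lower bound to shrinking neighbourhoods of $v$ and use \eqref{unif}.

Suppose that $v\in\cK$ and $|v|=1$. After reflecting coordinates we may assume that $v$ has nonnegative entries. Take $x_n$ as in (b) and $m=\lfloor\eps n\rfloor$. For a subset $A$ of $\{1,\dots,n+m\}$ of size $m$, let $Z_A$ be the contribution to $Z_{n+m}(x_n-me_1)$ of the paths that make the step $-e_1$ at every time of $A$. Deleting these time slices and using Jensen's inequality gives $\E\ln Z_A\ge\E\ln Z_n(x_n)-Cm$. Each of these paths has $m+o(n)$ steps in negative directions, so it is counted for at most $e^{o(n)}$ sets $A$. By concavity of the logarithm,
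\[
(n+m)p\ge\E\ln Z_{n+m}\ge\ln\binom{n+m}{m}+np-Cm-o(n).
\]
This is false when $\eps$ is small and $n$ is large.
\end{proof}

The next lemma limits what a path can gain by adapting to the environment.

\begin{lem}\label{select}
Let $0=s_0<\dots<s_m$ be integers with gaps at most $r$. Suppose that $\psi_j(x,y)$ depends only on the environment at times in $(s_{j-1},s_j]$, and that $\E e^{\psi_j(x,y)}\le A$. Then every random nearest-neighbour path $S$ from $0$, however it depends on $\eta$, satisfies
\[
\E\sum_{j=1}^m\psi_j(S_{s_{j-1}},S_{s_j})\le m\ln\big(A(2r+1)^d\big).
\]
\end{lem}

\begin{proof}
Bound the exponential of the sum by its total over the at most $(2r+1)^{dm}$ possible sequences $(S_{s_j})$. Then use Jensen's inequality and independence.
\end{proof}

A polymer that travels at an extreme velocity of $\cK$ is almost straight.

\begin{lem}\label{straight}
Let $v$ be an extreme point of $\cK$, and let $x_n$ be as in Lemma \ref{basic}\textup{(b)}. Given $\eta$, sample $S$ from the polymer measure conditioned on $S_n=x_n$. Then
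\[
\lim_{r\to\infty}\limsup_{n\to\infty}\frac1n\E\sum_{1\le j\le n/r}|S_{jr}-S_{(j-1)r}-rv|=0 .
\]
\end{lem}

\begin{proof}
Cut $[0,n]$ into $m=\lceil n/r\rceil$ blocks of length $r$, the last one possibly shorter. Let $a_0,\dots,a_m$ be the space-time positions of $S$ at the cuts. Given $\eta$, this sequence has probability $\exp(\sum_jV(a_{j-1},a_j)-V(n,x_n))$, and its entropy is at most $md\ln(2r+1)$. Hence
\[
\E\sum_jV(a_{j-1},a_j)\ge-D(n,x_n)-md\ln(2r+1).
\]
By \eqref{conc}, Lemma \ref{select} applies to $r^{-1/2}(V(a,b)+D(b-a))$ with $A=e^K$. Subtracting the two bounds gives $\E\sum_jD(a_j-a_{j-1})\le o(n)+Cm\sqrt r\ln(2r+1)$.

Consider the law of the velocity of a uniformly chosen complete block, and let $n$ and then $r$ tend to infinity. By Lemma \ref{basic}(a) and lower semicontinuity, every limit law is supported by $\cK$. Its mean is the extreme point $v$, so it is the Dirac mass at $v$.
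\end{proof}

\section{A flat piece forces polynomial fluctuations}

\begin{prop}\label{fluct}
Assume that $\cK$ contains two distinct points. Then there is $\chi>0$ such that, for all large $N$,
\[
\max_{N\le n\le2N}\E|\ln Z_n-np|\ge N^\chi .
\]
\end{prop}

We shall raise the environment at many places along the polymer, and keep track of an entropic cost of doing so. If a modification can be detected statistically, randomizing its position lowers its cost. If it cannot be detected, it can be added to another modification at bounded extra cost. Since costs are nonnegative, the second case must occur at a positive proportion of the scales.

For a given length $n$, let $\mu$ be the polymer measure with free endpoint. Let $\Q$ be the joint law of $\eta$, of $S$ sampled from $\mu$, and of any auxiliary randomness; its expectation is still denoted by $\E$. We write $\mu(S_t)$ for $\mu(S_t=x)$ evaluated at $x=S_t$, and likewise for conditional probabilities. The path is a Markov chain under $\mu$, and
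\[
\mu(S_s\mid S_t)=\frac{Z_s(S_s)Z_{s,t}(S_s,S_t)}{Z_t(S_t)},\qquad s\le t,
\]
involves only $\eta_{\le t}$. Put $\eps_0=10^{-3}$. Given $\delta>0$, call the time $t$ \emph{pinned} if $\mu(S_t)\ge\delta$ and $\mu(S_t\mid S_{t'})\ge\delta$ for all $t'\in[t,n]$.

\begin{lem}\label{loc}
Under the assumption of Proposition \ref{fluct} there is $\delta>0$ such that, for all large $N$, some $n\in[N,2N]$ satisfies $\Q(t\text{ is not pinned})\le\eps_0$ for every $t\le n$.
\end{lem}

\begin{proof}
Let $J_0$ be the Cram\'er function of the walk, which is strictly convex on $\mathring B_d$. For $v\in\cK$ and $x_r$ as in Lemma \ref{basic}(b), we have $\frac1r\ln\E Z_r(x_r)\to\lambda(\beta)-J_0(v)$. By Jensen's inequality this limit is at least $p$. It is therefore larger than $p$ if $v$ is the midpoint of two distinct points of $\cK$. For such a $v$ and large $r$,
\[
m_r:=\E\ln Z_r(x_r)=rp-o(r),\qquad\ln\E Z_r(x_r)\ge m_r+cr+1 .
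\]
Fix $r$. For large $N$ there is $n\in[N,2N]$ with $\E\ln Z_{n+r}-\E\ln Z_n\le rp+1$. Insert $r$ independent time slices after time $t$, force the path to move by $x_r$ across them, and translate the later environment by $x_r$. This gives
\begin{equation}\label{insert}
rp+1\ge\E\ln\sum_x\mu(S_t=x)U_x ,
\end{equation}
where $(U_x)$ is a field of copies of $Z_r(x_r)$ that has finite range of dependence and is independent of $\mu$.

There is $\delta_1>0$ such that $\E\ln\sum_x\nu(x)U_x\ge m_r+cr$ for every probability vector $\nu$ with $\max\nu\le\delta_1$. Indeed, as $\max\nu\to0$ the sum tends to $\E Z_r(x_r)$ in probability, and the negative part of its logarithm is bounded in $L^2$ by Jensen's inequality.

Put $\delta_2=\eps_0\delta_1/4$, and let $\sigma$ be the total mass of the atoms of $\mu(S_t\in\cdot)$ that are smaller than $\delta_2$. By concavity, the right side of \eqref{insert} is at least $m_r+cr\,\E[\sigma;\sigma\ge\eps_0/4]$. If $r$ was chosen large enough, it follows that $\Q(\mu(S_t)<\delta_2)=\E\sigma\le\eps_0/2$.

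Finally, for fixed $\eta$ and $x$, the process $\mu(S_t=x\mid S_{t'})$ is a martingale as $t'$ decreases from $n$ to $t$. By optional stopping, the probability that it falls below $\delta$ and that $S_t=x$ is at most $\delta$. There are at most $1/\delta_2$ atoms of size at least $\delta_2$, so we can take $\delta=\eps_0\delta_2/2$.
\end{proof}

We fix such a $\delta$ and a large such $n$. The proof above shows that $p<\lambda(\beta)$, so $\eta$ is not constant. We can thus choose $\alpha$ with $\PP(\eta(0,0)\ge\alpha)>0$ and $\gamma:=\beta\alpha-\lambda(\beta)>0$.

Let $r$ and $M$ be new constants. For $t\ge r$, the \emph{diamond} of $t$ is the set of sites with time in $(t-r,t]$ that lie on some nearest-neighbour path from $(t-r,S_{t-r})$ to $(t,S_t)$. Call $t$ \emph{active} if
\begin{enumerate}
\item[(i)] $\mu(S_{t-r}\mid S_t)\ge\delta$;
\item[(ii)] $Z_{t-r,t}(x,y)\le e^{\gamma r/2}\,\E Z_{t-r,t}(x,y)$ at $(x,y)=(S_{t-r},S_t)$;
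\item[(iii)] $|\eta|\le M$ on the diamond of $t$.
\end{enumerate}
We can choose $r$ and then $M\ge|\alpha|$, independently of $n$, so that $\gamma r/2\ge1+2\ln(1/\delta)$, $\PP(\eta(0,0)\in[\alpha,M])>0$, and
\begin{equation}\label{active}
\frac1n\sum_{t=r}^n\Q(t\text{ is not active})\le3\eps_0 .
\end{equation}
Condition (i) holds when $t-r$ is pinned. For (ii), apply Lemma \ref{select} in each residue class modulo $r$, with $\psi=\ln^+(Z/\E Z)$ and $A=2$. For (iii), take $\psi$ to be a large multiple of the indicator of failure, and then $M$ so large that $\E e^\psi\le2$.

A \emph{move} with window $[a,b]$ consists of a random time $\tau\in[a+r,b]$, a finite set $A$ of times, an integer $X\ge0$ and an environment $\eta'$, with the following properties.
\begin{itemize}
\item Their conditional law given $(\eta,S)$ depends only on $\eta_{\le b}$ and $(S_t)_{a\le t\le b}$. The time $\tau$ is independent of $(\eta,S)$.
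\item If $\tau$ is not active, then $A=\emptyset$ and $X=0$. Otherwise $\max A=\tau$ and $\#A\ge2^X$.
\item The times $t\in A$ are active, and the intervals $(t-r,t]$ are disjoint and contained in $(a,b]$. Consecutive elements $t<t'$ of $A$ satisfy $\mu(S_t\mid S_{t'-r})\ge\delta$.
\item The environment $\eta'$ takes values in $[\alpha,M]$ on the diamonds of the times of $A$, and equals $\eta$ elsewhere.
\end{itemize}
A prime indicates a quantity computed in $\eta'$. The path $S$ is never changed. Put
\[
\Gamma(s,t)=\ln\frac{Z'_{s,t}(S_s,S_t)}{Z_{s,t}(S_s,S_t)},\qquad
\Gamma^*_t=\max_y\ln\frac{Z'_t(y)}{Z_t(y)} .
\]
These variables are bounded for fixed $n$. At an unmodified site $(t,y)$, the ratio $Z'_t(y)/Z_t(y)$ is a convex combination of the ratios at time $t-1$. In particular $\Gamma_t^*$ is nonincreasing for $t\ge b$.

\begin{lem}\label{chain}
If $\tau$ is active, then $\Gamma(0,\tau)\ge\#A$, and $\Gamma_t^*\le\Gamma(0,\tau)+C$ for every $t$.
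\end{lem}

\begin{proof}
Keeping only the paths through $(s,S_s)$ gives
\begin{equation}\label{through}
\Gamma(0,t)\ge\Gamma(0,s)+\Gamma(s,t)+\ln\mu(S_s\mid S_t),\qquad s\le t.
\end{equation}
By (ii), $\Gamma(t-r,t)\ge\gamma r/2$ for $t\in A$. Hence $\Gamma(0,\cdot)$ is at least $1$ at the first element of $A$, and increases by at least $1$ from each element to the next.

Let $(j,z)$ belong to the diamond of $t\in A$. Both environments are bounded on this diamond, so $Z'_j(z)\le CZ'_t(S_t)$. Using (i) as well, we get $Z_j(z)\ge cZ_{t-r}(S_{t-r})\ge c'Z_t(S_t)$. Thus $Z'_j(z)/Z_j(z)\le Ce^{\Gamma(0,\tau)}$ at all modified sites. The bound extends to all sites by induction on time.
\end{proof}

For a random vector $\xi$ made of part of an environment and of some positions of the path, let $\cD(\xi)$ be the relative entropy of its law with respect to the product of $\PP$ and counting measure. We shall use the following consequence of the data processing inequality:
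\begin{equation}\label{dp}
\begin{gathered}
\text{a Markov kernel that maps the reference measure to at most}\\
\text{$A_0$ times itself increases $\cD$ by at most $\ln A_0$.}
\end{gathered}
\end{equation}
Let $\cT=\{t_0<\dots<t_k\}$ with $t_0\le a$ and $t_k\ge b$. Set $\xi_\cT=(\eta_{\le t_k},(S_t)_{t\in\cT})$, and define $\xi'_\cT$ in the same way with $\eta'$. The \emph{cost} of the move is
\[
c(\cT)=\cD(\xi'_\cT)-\cD(\xi_\cT)+\E\Big[\Gamma^*_{t_k}-\sum_{j=1}^k\Gamma(t_{j-1},t_j)\Big].
\]

\begin{lem}\label{cost}
\textup{(a)} Removing an interior point of $\cT$ does not increase $c(\cT)$.

\textup{(b)} If $\cT\cap[a,b]=\{a,b\}$, then $c(\cT)\le c(\{a,b\})$.

\textup{(c)} $c(\{a,b\})\ge0$.
\end{lem}

\begin{proof}
For $s\le t$ let $q_{s,t}(x)=\E[\mu(S_s=x)\mid\eta_{\le t}]$. With $t=t_k$, the density of $\xi_\cT$ is $q_{t,t}(x_k)Z_{t_0}(x_0)\prod_jZ_{t_{j-1},t_j}(x_{j-1},x_j)/Z_t(x_k)$. Therefore
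\begin{equation}\label{cost2}
c(\cT)=\mathrm{KL}(\xi'_\cT\,\|\,\xi_\cT)
+\E\Big[\ln\frac{q'_{t,t}(S_t)}{q_{t,t}(S_t)}+\Gamma_t^*-\Gamma(0,t)\Big],
\end{equation}
where $\mathrm{KL}$ is the relative entropy of the two laws. This proves (a).

Adding times before $a$ extends both laws by the same kernel, by the Markov property, and leaves \eqref{cost2} unchanged. Next add times after $b$. Let $\xi,\xi'$ be the old vectors, and let $\zeta$ consist of the new coordinates of the environment and of the path. Given $\xi$, the variables $\xi'$ and $\zeta$ are independent. The chain rule and convexity of relative entropy then give
$\cD(\xi',\zeta)-\cD(\xi')\le\cD(\xi,\zeta)-\cD(\xi)$.
Moreover $\Gamma^*$ does not increase and the new terms $\Gamma$ vanish. This proves (b).

For $t=n$ the bracket in \eqref{cost2} equals $\Gamma_n^*-\ln(Z_n'/Z_n)\ge0$. Hence $c(\{a,b\})\ge c(\{a,b,n\})\ge0$.
\end{proof}

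By (a) and (b), enlarging the window of a move does not increase its cost.

Let $s_*=\lfloor\frac12\log_4n\rfloor$. At stage $s\in\{0,\dots,s_*-1\}$ we use the notation
\[
\ell=4^sr,\qquad t_j=b-(4-j)\ell\quad(0\le j\le4),\qquad \Av=\frac1n\sum_{b=4\ell}^n .
\]
Let $\xi=(\eta_{\le t_3},S_{t_0},S_{t_2})$. Its density with respect to the reference measure is $\pi(\xi)=q_{t_2,t_3}(S_{t_2})\,\mu(S_{t_0}\mid S_{t_2})$. We compare it with $\pi_0(\xi)=q_{t_0,t_1}(S_{t_0})$, which does not depend on the environment after time $t_1$. Define
\[
\cG=\{\xi:\ B^{-1}\le\pi(\xi)/\pi_0(\xi)\le B,\ \ \mu(S_{t_0}\mid S_{t_2})\ge\delta\}.
\]

\begin{lem}\label{good}
There is a constant $B$ such that $\Av\Q(\xi\notin\cG)\le3\eps_0$ for at least half of the stages. We call these stages good.
\end{lem}

\begin{proof}
Let $\iota(s,t)=\ln(\mu(S_s)/q_{s,t}(S_s))$. Its mean is the conditional mutual information of $S_s$ and $\eta$ given $\eta_{\le t}$, so it lies in $[0,d\ln(2n+1)]$. If $s\le s'\le t'\le t$, then
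\[
\E e^{\iota(s,t)-\iota(s',t')}=\E\sum_x\frac{\mu(S_s=x)\,q_{s,t'}(x)}{q_{s,t}(x)}=1 .
\]
Thus $Y=\iota(s',t')-\iota(s,t)$ satisfies $\E Y\ge0$ and $\E|Y|\le\E Y+2$. It follows that $h(\ell)=\frac1n\sum_{t=0}^{n-\ell}\E\iota(t,t+\ell)$ is nonincreasing, with values in $[0,d\ln(2n+1)]$. Hence $h(\ell)-h(4\ell)\le10d$ for at least half of the stages. At such a stage, comparison with $\iota(t_0,t_4)$ gives
\[
\Av\E|\iota(t_0,t_1)-\iota(t_2,t_3)|\le2(h(\ell)-h(4\ell))+4\le20d+4 .
\]
Now $\pi/\pi_0=\mu(S_{t_2}\mid S_{t_0})\,e^{\iota(t_0,t_1)-\iota(t_2,t_3)}$, and the first factor lies in $[\delta^2,1]$ when $t_0$ and $t_2$ are pinned. Markov's inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{fluct}]
At the beginning of stage $s$ we shall have one move with window $[b-\ell,b]$ for each $b\in[\ell,n]$. These moves satisfy $X_b\le s$ and $\sum_b\Q(\tau_b=t)\le1$ for every $t$. With $H$ denoting Shannon entropy, put
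\[
\Phi_s=\frac1n\sum_{b=\ell}^n\Big[c_b(\{b-\ell,b\})+\ln(s_*+1)-H(X_b\mid\eta,S)\Big].
\]
Every term of this sum is nonnegative.

Initially $\tau_b=b$ and $X_b=0$. If $b$ is active, we take $A=\{b\}$ and resample its diamond from the product law conditioned on $[\alpha,M]$. By \eqref{dp}, $\Phi_0\le C+\ln(s_*+1)$.

To build the new move with window $[t_0,t_4]$, perform the old moves with windows $[t_1,t_2]$ and $[t_3,t_4]$, independently given $(\eta,S)$. Label them $1$ and $2$, and enlarge the first window to $[t_0,t_2]$. With $\cT=\{t_0,t_2,t_3,t_4\}$, Lemma \ref{cost} shows that $c_1(\cT)$ and $c_2(\cT)$ are at most the old costs.

Let $\xi'$ be the vector $\xi$ after move $1$, and let $\Delta'$ be the total variation distance between the laws of $\xi'$ and $\xi$. Let $\Delta''$ be the expected total variation distance between the conditional laws of $X_1$ and $X_2$ given $(\eta,S)$. If the stage is good and $\Av(\Delta'+\Delta'')\le\eps_0$, we \emph{join} the two moves for every $b$. Otherwise we \emph{mix} them for every $b$.

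\smallskip
\emph{Mixing.} The new move is one of the two, chosen by a fair coin. Its cost $c(\cT)$ is the average of the two costs, minus the mutual information between the coin and $\xi'_\cT$. Move $2$ does not change $\xi$, so by Pinsker's inequality this information is at least $\Delta'^2/2$. Similarly, $H(X\mid\eta,S)$ exceeds the average of the two old entropies by at least $\Delta''^2/2$. Thus $\Phi_{s+1}\le\Phi_s$, and $\Phi_{s+1}\le\Phi_s-\eps_0^2/4$ if the stage is good.

\smallskip
\emph{Joining.} Let $f$ be the density of the law of $\xi'$ with respect to that of $\xi$. For move $1$, define the event
\[
\cE=\{\xi\in\cG,\ \xi'\in\cG,\ f(\xi')\le2,\ \Gamma^*_{t_2}-\Gamma(t_0,t_2)\le C_1\},
\]
which depends only on $(\xi,\xi')$. For a suitable constant $C_1$, the last condition holds whenever $\tau_1$ is pinned and $\xi'\in\cG$. Indeed, Lemma \ref{chain} and \eqref{through} then give $\Gamma^*_{t_2}\le\Gamma(0,t_2)+C$, and
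\[
\Gamma(0,t_2)-\Gamma(t_0,t_2)=\ln\frac{\mu(S_{t_0}\mid S_{t_2})}{\mu'(S_{t_0}\mid S_{t_2})}\le\ln\frac1\delta .
\]
We also have $\Q(f(\xi')>2)\le2\Delta'$ and $\Q(\xi'\notin\cG)\le\Q(\xi\notin\cG)+\Delta'$. Hence $\Av\Q(\cE^c)\le10\eps_0$.

Fix $(S_{t_0},S_{t_2})$, and let $\Pi(\eta,d\eta')$ be the conditional law of the environment after move $1$. On $\cE$ we have $\pi(\xi')\le B^2\pi(\xi)$, because $\pi_0(\xi')=\pi_0(\xi)$. Consequently
\begin{equation}\label{dom}
\int\PP(d\eta)\,\Pi(\eta,d\eta')\,\mathbf 1_\cE
\le B^2f(\xi')\mathbf 1_{\{f(\xi')\le2\}}\PP(d\eta')\le2B^2\,\PP(d\eta').
\end{equation}

The new move is move $2$, except when all of the following hold: $\cE$ occurs, $\tau_1$ and $\tau_2$ are active, $\mu(S_{\tau_1}\mid S_{\min A_2-r})\ge\delta$, and $X_1\ge X_2$. In that case we make both modifications, and set $\tau=\tau_2$, $A=A_1\cup A_2$ and $X=X_2+1$. This defines a move.

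By the Markov property, $\Pi$ is still the conditional law of the first modification given $(S_t)_{t\in\cT}$ and the environment after move $2$. The new vector $\xi'_\cT$ is thus obtained from that of move $2$ by a Markov kernel bounded by the identity plus $\Pi\mathbf 1_\cE$. By \eqref{dp} and \eqref{dom}, $\cD$ increases by at most $\ln(1+2B^2)$. When both modifications are made, $\Gamma^*_{t_4}$ is at most the sum of $\Gamma^*_{t_2}$ for move $1$ and $\Gamma^*_{t_4}$ for move $2$. So the last term of the cost increases by at most $C_1$. Finally, $H(X\mid\eta,S)\ge H(X_2\mid\eta,S)-\ln2$. Altogether $\Phi_{s+1}\le\Phi_s+C$.

Since $\Q(X_1\ge X_2)\ge\frac12-\Delta''$, Lemma \ref{loc} and \eqref{active} also give
\begin{equation}\label{success}
\Av\Q(X=X_2)\le\tfrac12+18\eps_0\le0.52 .
\end{equation}

\smallskip
\emph{Conclusion.} We have $\Phi_{s_*}\ge0$ and $\Phi_0=O(\ln\ln n)$, and at least half of the stages are good. Hence there are at least $c\ln n$ joining stages. Consider the last one, and let $g$ be the number of earlier ones. Then $X_1\le g$, and \eqref{success} gives $\Av\E(g-X_1)\le0.52g$ by induction. So $\Av\Q(X_1<g/4)\le0.7$.

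For some $b$, therefore, with probability at least $1/4$ the event $\cE$ occurs, $\tau_1$ is active and pinned, and $X_1\ge g/4$. On this event move $1$ satisfies, by Lemma \ref{chain},
\[
\ln Z'_n-\ln Z_n\ge\Gamma(0,\tau_1)+\ln\mu(S_{\tau_1})\ge2^{g/4}+\ln\delta .
\]
On $\cE$ we also have
\[
\frac{\mu(S_{t_0},S_{t_2})}{\mu'(S_{t_0},S_{t_2})}=e^{-\Gamma(t_0,t_2)}\frac{Z'_n}{Z_n}\le e^{C_1}.
\]
Multiply \eqref{dom} by $\mu'(S_{t_0},S_{t_2})$ and sum over the two positions. We obtain $\Q(\eta'\in\cdot\,,\cE)\le2B^2e^{C_1}\PP$. It follows that
\[
\tfrac14(2^{g/4}+\ln\delta)\le(1+2B^2e^{C_1})\,\E|\ln Z_n-np| .
\]
As $g\ge c\ln n-1$, the proposition is proved.
\end{proof}

\section{Choosing among parallel tubes: proof of Theorems \ref{strict} and \ref{lln}}

Assume, for a contradiction, that $\cK$ has two distinct extreme points $v_1,v_2$. From Section 3 we keep only Proposition \ref{fluct}, and we reuse its letters. Put $\bar v_i=(1,v_i)$, $\bar v=\bar v_1+\bar v_2$ and $\rho=d+2$. Every point of $\R^{1+d}$ is within distance $\rho$ of a point of $\LL$, which can be taken with the same time coordinate if that is an integer.

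Let $F(\ell)$ be the set of points of $\LL$ within distance $4\rho$ of
\[
\{s_1\bar v_1+s_2\bar v_2:\ \ell\le s_1,s_2\le2\ell\}.
\]
Call $(u,\ell)$ \emph{admissible} if $1\le u\le C_0\ell$ and $\E e^{-V(z)/u}\le e$ for every $z\in F(\ell)$. Here $C_0$ is fixed so that $(C_0\ell,\ell)$ is admissible for all large $\ell$, which is possible by \eqref{crude} and Lemma \ref{basic}(c).

Let $(u,\ell)$ be admissible and let $m\ge1$ be an integer. Every $z\in F(m\ell)$ is a sum of $m$ points of $F(\ell)$, as one sees by rounding the points $jz/m$. By independence,
\begin{equation}\label{chainflat}
\E e^{-V(z)/u}\le e^m,\qquad z\in F(m\ell).
\end{equation}
In particular $(mu,m\ell)$ is admissible.

For every integer $n\in[2\ell,4\ell]$, some point of $F(\ell)$ has time $n$, so $\E(\ln Z_n-np)^-\le eu$. Since $\E\ln Z_n\le np$, we get $\E|\ln Z_n-np|\le2eu$. By Proposition \ref{fluct}, every admissible pair therefore satisfies
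\begin{equation}\label{poly}
\ell\le Cu^{1/\chi}.
\end{equation}

We also need displacements outside the plane of $\bar v_1$ and $\bar v_2$. We record a displacement $\zeta\in\R^{1+d}$ and a value $y\in\R$ as a vector $w=(\zeta,y)\in\R^{d+2}$, and we identify $\zeta$ with $(\zeta,0)$. Fix an admissible pair $(u,\ell)$. For $T\ge1$ and $\eps\ge0$, let $\cA(T,\eps)$ be the set of $(\zeta,y)$ for which there are $z\in\LL$ and $\sigma_1,\sigma_2\in[-T\ell,T\ell]$ such that
\begin{equation}\label{attain}
\begin{gathered}
|z-\zeta-\sigma_1\bar v_1-\sigma_2\bar v_2|\le Tu,\\
\PP(V(z)<y-hTu)\le\eps+e^{1-h}\quad\text{for all }h\ge1 .
\end{gathered}
\end{equation}
This set increases with $Tu$, $T\ell$ and $\eps$, and depends only on these three numbers.

\begin{lem}\label{calculus}
The following hold, with constants $T',T''\ge1$ that depend on $T$ but not on $u$, $\ell$ or $\eps$.

\textup{(a)} $\cA(T,0)$ contains $\sigma_1\bar v_1+\sigma_2\bar v_2+w$ whenever $|\sigma_i|\le T\ell$ and $|w|\le Tu$.

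\textup{(b)} $\cA(T,\eps)+\cA(T,\eps')\subset\cA(4T,\eps+\eps')$.

\textup{(c)} If $(\zeta,y)\in\cA(T,\eps)$, then every $z'\in\LL$ within distance $4\rho$ of $\zeta+T'\ell\bar v$ satisfies $\PP(V(z')<y-hT''u)\le\eps+e^{1-h}$ for all $h\ge0$.

\textup{(d)} If $\eps\le1/2$ and $\pm w\in\cA(T,\eps)$, then $|w|\le T''\ell$ and $w\in\cA(T'',\eps^2)$.
\end{lem}

\begin{proof}
For (a) take $z=0$. For (b) concatenate the two pieces, and use $2e^{1-2h}\le e^{1-h}$ for $h\ge1$.

For (c), let $z,\sigma_1,\sigma_2$ be as in \eqref{attain}. Then $z'-z=\sum_i(T'\ell-\sigma_i)\bar v_i+\omega$ with $|\omega|\le Tu+4\rho$. Let $z_1\in\LL$ be within distance $\rho$ of $\omega+CTu\,\bar v$. For a large constant $C$ this point is reachable, by Lemma \ref{basic}(c), and its time is $O(Tu)$. Take $T'=3m/2$, with $m$ a large integer depending on $T$. Since $u\le C_0\ell$, we have $z'-z-z_1\in F(m\ell)$. Concatenate the three pieces and use \eqref{attain}, \eqref{crude} and \eqref{chainflat}.

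For (d), write $w=(\zeta,y)$. The lattice points associated with $w$ and $-w$ must both be reachable. Their times are nonnegative, so the time of $\zeta$ is $O(T\ell)$. Hence $\zeta$ and its associated point $z$ have norm $O(T\ell)$. Since $\PP(V(z)\ge y-3Tu)\ge1/3$, \eqref{crude} gives $y\le CT\ell$, and the same holds for $-y$.

Now choose $z_i\in F(m\ell)$ within distance $\rho$ of $m\ell(\bar v+\bar v_i)$, for $i=1,2$. If $m$ is large enough in terms of $T$, the variables $V(z_i,z_i+z)$ use disjoint sets of sites. Both are smaller than $y-hTu$ with probability at most $(\eps+e^{1-h})^2\le\eps^2+2e^{1-h}$. Consider the two routes
\[
0\to z_i\to z_i+z\to z_1+z_2+z,\qquad i=1,2 .
\]
Their four outer pieces are controlled by \eqref{chainflat}. So the point $z_1+z_2+z$ shows that $w\in\cA(T'',\eps^2)$.
\end{proof}

Given $\eps\in(0,1/2]$, a \emph{cell} for $(u,\ell)$ is a compact convex set $\cC=-\cC\subset\cA(1,\eps)$ with nonempty interior. The ball of radius $u$ is a cell. By Lemma \ref{calculus}(d), every cell lies in the ball of radius $C\ell$. The next lemma is the main step. What matters is that its constant does not depend on $R$ or $\eps$.

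\begin{lem}\label{step}
There is a constant $T_0\ge1$ with the following property. Let $\eps\in(0,1/2]$ and $R\ge1$. Let $(u,\ell)$ be admissible with $u\ge u_0(\eps,R)$, let $\cC$ be a cell, and let $i\in\{1,2\}$. Then there are $t_i>0$ and $g\in\R^{d+2}\setminus\frac R{d+3}\cC$ such that
\[
\alpha g\in\cA(T_0,T_0\eps)\quad\text{and}\quad\alpha(t_i\bar v_i-g)\in\cA(T_0,T_0\eps)\qquad\text{for all }\alpha\in[0,1].
\]
\end{lem}

\begin{proof}
Put $\kappa=1/(2R+6)$ and $N_0=(4R+7)^{d+2}$. Choose successively $q>0$, an integer $M$, and $\delta$, such that
\[
2N_0(N_0^2q)^{\kappa/2}\le\frac12,\qquad(1-q)^M\le\eps,\qquad\delta=\frac{|v_1-v_2|}{4M(2R+3)} .
\]
These numbers do not depend on $u$, $\ell$ or $\cC$. Note that $\ell\ge u/C_0$ is large. Define
\[
\cC_1=\cC+\{w:|w|\le u\}\subset\cA(4,\eps),\qquad
\cC_2=\{(t,x,y)\in\cC_1:|x-tv_i|\le\delta\ell\},
\]
and let $\cB\subset\R^{1+d}$ be the space-time projection of $\cC_2$. Let $V'(a,b)\le V(a,b)$ be defined like $V(a,b)$, but using only the paths that stay in $a+(2R+2)\cB$.

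For $o\in\LL$ and $w\in\R^{d+2}$, a \emph{witness} for $(o,w)$ is a triple $(a,b,y)$, with $a,b\in\LL$, such that
\[
a\in o+\cB,\qquad(b-a,y)\in w+\cC_2,\qquad V'(a,b)\ge y-u .
\]
The existence of a witness depends only on the environment in $o+(2R+3)\cB$, and its probability does not depend on $o$. Call $w$ \emph{likely} if this probability is at least $q$.

\smallskip
\emph{Step 1: if $w$ is likely, then $w+\cC_2\subset\cA(C,7\eps)$.}
Let $w'=(\zeta',y')\in w+\cC_2$. For $1\le j\le M$ put $\omega_j=\frac jM\ell(\bar v_1-\bar v_2)$. The sets $\cC_2+\omega_j$ and $3\cC_2-\omega_j$ lie in $\cA(64,3\eps)$. Let $T',T''$ be the constants of Lemma \ref{calculus} for $T=64$. Choose $o_j\in\LL$ within distance $\rho$ of $T'\ell\bar v+\omega_j$, and $z\in\LL$ within distance $\rho$ of $\zeta'+2T'\ell\bar v$.

By the choice of $\delta$, the sets $o_j+(2R+3)\cB$ are disjoint. So with probability at least $1-\eps$ there is a witness for some $(o_j,w)$. For each $a\in\LL\cap(o_j+\cB)$, fix a number $y_a$ with $(a-o_j,y_a)\in\cC_2$.

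Among all witnesses choose one, $(a,b,y)$, for which the time of $b$ is smallest, breaking ties by a fixed rule. This time is a stopping time, so the later environment still has its original law. We have
\[
w'-(a-o_j,y_a)-(b-a,y)-\omega_j\in3\cC_2-\omega_j .
\]
The point $z-b$ is within distance $2\rho$ of the displacement of this vector plus $T'\ell\bar v$. Thus Lemma \ref{calculus}(c) applies to $V(b,z)$. Fix $h\ge1$. With probability at least $1-4\eps-e^{1-h}$, there is then a point $a\in\LL\cap\bigcup_j(o_j+\cB)$ with
\[
V(a,z)\ge y'-y_a-u-hT''u .
\]
Now choose, among all points $a$ with this property, one whose time is largest. This choice depends only on the environment after that time. So Lemma \ref{calculus}(c) applies to $V(0,a)$, with the vector $(a-o_j,y_a)+\omega_j$. We obtain
\[
\PP(V(z)<y'-u-2hT''u)\le7\eps+2e^{1-h},
\]
which proves the claim.

\smallskip
\emph{Step 2: cutting a long polymer into arcs.}
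Take $x_n$ and $S$ as in Lemma \ref{straight} for $v=v_i$, and let $\mu$ be the corresponding point to point measure. We shall let $n\to\infty$ with everything else fixed. Put
\[
a_t=(t,S_t),\qquad\varphi(t)=V(a_t),\qquad G(t)=(a_t,\varphi(t))\in\R^{d+2}.
\]
Cut $[0,n]$ into arcs as follows. An arc that starts at time $s$ ends at the first time $t$ with $G(t)-G(s)\notin R\cC_2$, or at time $n$ if there is none. Each arc lasts at most $L=\lceil CR\ell\rceil$, so the number $m$ of arcs is at least $n/L$. By \eqref{poly}, $L$ is at most polynomial in $u$.

A step of $G$ of norm at most $u$ belongs to $\cC_2$, and the space-time part of every step belongs to $\cB$. We discard the last arc and four further kinds of arcs.

(1) \emph{Arcs containing a step of norm larger than $u$.} We have
\[
|G(t)-G(t-1)|\le C+\beta|\eta(a_t)|-\ln\mu(S_{t-1}\mid S_t),
\]
and the last term exceeds $h$ with probability at most $2de^{-h}$. For the middle term apply Lemma \ref{select} with $r=L^2$. Take $\psi$ to be the sum of $\frac\beta2|\eta|\mathbf 1_{\{\beta|\eta|>u/3\}}$ over the sites of the block that can be reached from its starting point. For large $u$ we have $\E e^\psi\le2$, by \eqref{hyp}. So for large $n$, the expected total norm of all steps larger than $u$ is at most $CnL^{-2}\ln L$.

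(2) \emph{Arcs containing times $s<t$ with $V'(a_s,a_t)<\varphi(t)-\varphi(s)-u$.} Within an arc, the path stays in $a_s+(2R+2)\cB$ during $[s,t]$. The number $\exp(V'(a_s,a_t)-\varphi(t)+\varphi(s))$ is the $\mu$-probability, given $S_t$, of this confinement together with the observed value of $S_s$. There are at most $(2L+1)^d$ possible values. So the expected number of these arcs is at most $nL(2L+1)^de^{-u}$.

(3) \emph{Arcs $[s,t]$ with $|S_t-S_s-(t-s)v_i|>R\delta\ell$.} Each of them contributes at least $R\delta\ell-4r$ to the sum in Lemma \ref{straight}. Choose $r$ large in terms of $\eps$ and $R$, and then $u$ large. The expected number of these arcs is then an arbitrarily small multiple of $n/L$, for large $n$.

(4) \emph{Rare arcs.} By a volume argument, there is a set $W$ of at most $N_0$ points with $(2R+2)\cC_2\subset W+\cC_2$. An arc not yet discarded is \emph{rare} if it contains times $s\le t$ with $G(t)-G(s)\in w+\cC_2$, for some $w\in W$ that is not likely.

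To count rare arcs, fix a maximal set $O\subset\LL$ whose nonzero differences avoid $\cB$. Then $\LL\subset O+\cB$, and every translate of $(R+3)\cB$ contains at most $N_0$ points of $O$. Label each arc by a point $o\in O$ such that the arc starts in $o+\cB$. For a given $m$ there are at most $N_0^m$ sequences of labels. A rare arc with label $o$ contains a witness for some $(o',w)$, where $o'\in O\cap(o+(R+3)\cB)$ and $w\in W$ is not likely. For a given $o$, such a witness exists with probability at most $N_0^2q$.

Fix $k$ labels. The probability that they have such witnesses in successive disjoint time intervals is at most $(N_0^2q)^k$. To see this, stop at the earliest end of a witness for the first label, and repeat in the later environment. Summing over $m$, over the labels and over the set of rare arcs, the probability that more than $\kappa m/2$ arcs are rare is at most
\[
\sum_{m\ge n/L}(2N_0)^m(N_0^2q)^{\kappa m/2}\le\sum_{m\ge n/L}2^{-m}.
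\]

Finally, $G(n)=n\bar v_i+o(n)$ in probability, by Lemma \ref{basic}(b) and \eqref{conc}. For $u\ge u_0(\eps,R)$ and large $n$, we can therefore fix a realization with three properties: at most $\kappa m$ arcs are discarded, the steps larger than $u$ have total norm at most $\kappa mu$, and $|G(n)-n\bar v_i|\le\kappa mu$.

\smallskip
\emph{Step 3: convex combinations.}
The increments of $G$ over the $m'\ge m/2$ retained arcs add up to $n\bar v_i$ plus an element of $\kappa m(R+3)\cC_1=\frac m2\cC_1$. Put $t_i=n/m'$. By Carath\'eodory's theorem,
\begin{equation}\label{cara}
t_i\bar v_i=w_0+\sum_{j=1}^{d+3}\alpha_jg_j,\qquad w_0\in\cC_1,
\end{equation}
where the $g_j$ are increments over retained arcs, and $(\alpha_j)$ is a probability vector with $\alpha_1\ge1/(d+3)$. A retained arc leaves $R\cC_2$ and is not of kind (3), so $g_1\notin R\cC_1$. Hence $g=\alpha_1g_1\notin\frac R{d+3}\cC$.

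We now use the theorem of Stromquist and Woodall \cite{SW}. Given $k$ nonatomic probability measures on an interval and $\alpha\in[0,1]$, it provides a union of at most $k$ subintervals that has mass $\alpha$ for each of them. Interpolate $G$ linearly on a retained arc. Apply the theorem, after normalization, to Lebesgue measure and to the $d+2$ coordinates of $dG$, each increased by a large multiple of Lebesgue measure. We find that $\alpha g_j$ is the sum of the increments of $G$ over at most $d+3$ subintervals.

Rounding their endpoints to integers changes each increment by at most $2u$. Each rounded increment belongs to $(2R+2)\cC_2$. Since the arc is not rare, it belongs to $w+\cC_2$ for a likely $w$. By Step 1 and Lemma \ref{calculus}(a) and (b), $\alpha g_j\in\cA(C,C\eps)$ for all $j$ and all $\alpha\in[0,1]$. Together with \eqref{cara}, this proves the lemma.
\end{proof}

\begin{prop}\label{single}
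The set $\cK$ is a single point.
\end{prop}

\begin{proof}
We complete the contradiction. Fix $\nu>(d+3)/\chi$. Let $T',T''$ be the constants of Lemma \ref{calculus} for $T=16T_0$, and put $A_1=10T''$. Choose an integer $\Lambda\ge\max(T',A_1,A_1^\nu)$, and then $\eps>0$ with
\[
4T_0\eps\le e^{-\Lambda},\qquad(T_0+1)^2\eps\le1 .
\]
Let $A_2\ge2$ be an integer at least as large as the constant of Lemma \ref{calculus}(d) for $T=16\max(T_0,2\Lambda)$. Put $R=(d+3)A_2^\nu$.

Consider an admissible pair $(u,\ell)$ with $u\ge u_0(\eps,R)$, and a cell $\cC$. We apply Lemma \ref{step} for $i=1,2$, and construct a new triple from $(u,\ell,\cC)$.

\smallskip
\emph{First case: $t_1,t_2\ge2\Lambda\ell$.} Then $s_1\bar v_1+s_2\bar v_2\in\cA(16T_0,4T_0\eps)$ for all $s_1,s_2\in[0,2\Lambda\ell]$. By Lemma \ref{calculus}(c) and \eqref{chainflat}, every $z\in F(\Lambda\ell)$ satisfies
\[
\PP(V(z)<-hT''u)\le\min\big(e^{-\Lambda}+e^{1-h},\,e^{\Lambda-h}\big)\le4e^{-h/2},\qquad h\ge0 .
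\]
Integration gives $\E e^{-V(z)/(A_1u)}\le2$. So $(A_1u,\Lambda\ell)$ is admissible, and $\cC$ is still a cell for it.

\smallskip
\emph{Second case: $t_i<2\Lambda\ell$ for some $i$.} Take the corresponding $g$, and put $\cC'=\cC+[-1,1]g$. Since $-\alpha g=\alpha(t_i\bar v_i-g)-\alpha t_i\bar v_i$, Lemma \ref{calculus}(a) and (b) give
\[
\cC'\subset\cA\big(16\max(T_0,2\Lambda),\,(T_0+1)\eps\big).
\]
By Lemma \ref{calculus}(d), $\cC'\subset\cA(A_2,\eps)$. Thus $\cC'$ is a cell for the admissible pair $(A_2u,A_2\ell)$. The translates of $\cC$ by the integer multiples of $\frac{2(d+3)}Rg$ are disjoint, so $\operatorname{vol}\cC'\ge A_2^\nu\operatorname{vol}\cC$.

\smallskip
In both cases $u$ is at least doubled, and $u^{-\nu}\ell\operatorname{vol}\cC$ does not decrease. Start from a large pair $(C_0\ell,\ell)$ and the ball of radius $C_0\ell$, and iterate. We obtain triples with $u\to\infty$ along which $u^{-\nu}\ell\operatorname{vol}\cC$ is bounded away from $0$. But a cell has radius at most $C\ell$, so \eqref{poly} gives
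\[
\ell\operatorname{vol}\cC\le C\ell^{d+3}\le Cu^{(d+3)/\chi}.
\]
This contradicts the choice of $\nu$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{strict} and \ref{lln}]
By Proposition \ref{single} and Lemma \ref{basic}(c), for every $\theta$ the maximum in \eqref{legendre} is attained at a single point $v(\theta)\in\mathring B_d$. Suppose that $I_\beta$ is affine on a nontrivial segment of $\mathring B_d$, and let $\theta$ be a subgradient of $I_\beta$ at its midpoint. Then the maximum is attained on the whole segment, which is impossible. For $\theta=0$ the maximizers are the zeros of $I_\beta$, so $v(0)=0$ is the only zero. This proves Theorem \ref{strict}.

Since $I_\beta$ is convex and lower semicontinuous, the set of maximizers is the subdifferential of $p(\beta,\cdot)$ at $\theta$. Thus the convex function $p(\beta,\cdot)$ is differentiable everywhere, with gradient $v(\theta)$, and hence continuously differentiable. Finally, the lower semicontinuous function $J$ is bounded away from $0$ on the compact set $\{x\in B_d:|x-v(\theta)|\ge\eps\}$. The large deviation upper bound then gives the last assertion of Theorem \ref{lln}.
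\end{proof}

\begin{thebibliography}{99}

\bibitem{AW} M. Aizenman and J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. \emph{Comm. Math. Phys.} 130 (1990), 489--528.

\bibitem{Al} K. S. Alexander. Approximation of subadditive functions and convergence rates in limiting-shape results. \emph{Ann. Probab.} 25 (1997), 30--55.

\bibitem{AD} A. Auffinger and M. Damron. A simplified proof of the relation between scaling exponents in first-passage percolation. \emph{Ann. Probab.} 42 (2014), 1197--1211.

\bibitem{BC} E. Bates and S. Chatterjee. Fluctuation lower bounds in planar random growth models. arXiv:1810.03656.

\bibitem{BK} J. van den Berg and H. Kesten. Inequalities for the time constant in first-passage percolation. \emph{Ann. Appl. Probab.} 3 (1993), 56--80.

\bibitem{Bu} D. Burago. Periodic metrics. \emph{Adv. Soviet Math.} 9 (1992), 205--210.

\bibitem{CH} P. Carmona and Y. Hu. Fluctuation exponents and large deviations for directed polymers in a random environment. \emph{Stochastic Process. Appl.} 112 (2004), 285--308.

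\bibitem{Ch} S. Chatterjee. The universal relation between scaling exponents in first-passage percolation. \emph{Ann. of Math.} 177 (2013), 663--697.

\bibitem{Comets} F. Comets. \emph{Directed Polymers in Random Environments}. Lecture Notes in Math. 2175, Springer, 2017.

\bibitem{DL} R. Durrett and T. M. Liggett. The shape of the limit set in Richardson's growth model. \emph{Ann. Probab.} 9 (1981), 186--193.

\bibitem{LSWZ} Z. Li, R. Sun, R. Wei and H. Zhang. Full-path overlap for directed polymers in strong disorder. arXiv:2612.47175.

\bibitem{LW} Q. Liu and F. Watbled. Exponential inequalities for martingales and asymptotic properties of the free energy of directed polymers in a random environment. \emph{Stochastic Process. Appl.} 119 (2009), 3101--3132.

\bibitem{OAI} OpenAI. Strict convexity and differentiability of the planar exponential first-passage limit shape. Preprint, 2026, github.com/openai/math.

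\bibitem{Sep} T. Sepp\"al\"ainen. Scaling for a one-dimensional directed polymer with boundary conditions. \emph{Ann. Probab.} 40 (2012), 19--73.

\bibitem{SW} W. Stromquist and D. R. Woodall. Sets on which several measures agree. \emph{J. Math. Anal. Appl.} 108 (1985), 241--248.

\bibitem{W} F. Watbled. Concentration inequalities for disordered models. arXiv:1010.4914.

\end{thebibliography}

\end{document}
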